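# Greedy Maximization of Entropy Loses O(1) Bits per Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor locations for a Gaussian process are usually chosen greedily, and the result is observed to be almost optimal. Sharma, Deshpande and Kapoor explained this for Gaussian RBF kernel matrices that are nearly diagonal. For strongly correlated locations, the known guarantees allow greedy to lose a constant fraction of the information, or about $\log k$ bits on each of $k$ sensors. We prove that on a finely discretized convex domain in any fixed dimension, greedy loses only a constant number of bits per sensor. The constant is independent of the bandwidth, the noise level and the number of sensors. For noiseless measurements on a line, the loss is at most one bit per sensor for every point set. A constant loss per sensor is unavoidable for any rule that adds sensors one at a time.

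## 1. Introduction

Suppose that an agency must monitor a pollutant with $k$ sensors, or that an engineer can afford $k$ runs of a simulator. A standard approach models the unknown quantity as a Gaussian process and selects the measurements of largest joint entropy. In practice they are selected one at a time, each where the current uncertainty is largest. Experiments show that this greedy rule comes much closer to the optimum than the classical $(1-1/e)$ guarantee suggests (Krause et al., 2008).

Sharma et al. (2015) asked why. For the kernel $\exp(-\gamma\|x-y\|^2)$ on $\mathbb R^d$, they proved near-optimality when the minimum separation $\delta$ of the candidates satisfies $\gamma\delta^2\ge 10d\log d$. Under this condition the kernel matrix is close to the identity, so all $k$-sets have almost the same entropy. The choice of sensors matters in the opposite regime, where the candidates are dense and strongly correlated. There the objective is far from linear, and curvature gives no explanation.

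### 1.1. Our results

Let $f(S)=\log\det(K[S,S]+\eta I)$, where $K$ is the kernel and $\eta\ge0$ is the noise variance. A difference of $\log 4$ in $f$ is one bit of entropy. Let $S$ be the greedy set and $O$ an optimal set, both of size $k$.

Our main result is Theorem 4. For the Gaussian RBF kernel on a finely discretized convex body,
$$f(S)\ge f(O)-Ck,$$
where $C$ depends only on the dimension and the shape of the body. No separation is assumed, and the bound holds for all $\gamma$, $\eta$ and $k$. For the information gain $I(S)=\frac12(f(S)-k\log\eta)$, it gives the approximation ratio $1-O(k/I(O))$.

The idea is to charge each greedy choice for the number of optimal sensors it interferes with. That number can be as large as $k$. However, a choice made while the posterior variance is still high can be represented by a function concentrated near the chosen point. We show that this reduces the average charge to a constant.

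For two classes of kernels we obtain explicit constants on arbitrary candidate sets (Theorem 11).

- Greedy loses at most **one bit per sensor** on totally nonnegative matrices. These include all noiseless Gaussian RBF kernel matrices on the line.
- It loses at most **half a bit per sensor** when the precision matrix is diagonally dominant. This covers regularized Laplacian kernels on every graph.

Already on an interval, no incremental rule has loss $o(k)$ (Proposition 12). The one-bit constant is exact for totally nonnegative matrices (Proposition 13).

### 1.2. Related work

Maximum entropy sampling (Shewry & Wynn, 1987) is NP-hard (Ko et al., 1995). Multiplicative guarantees come from submodularity and curvature (Nemhauser et al., 1978; Conforti & Cornuéjols, 1984; Sviridenko et al., 2015; Ipsen & Saibaba, 2026). The known additive guarantee for greedy is $2\log k!$ (Çivril & Magdon-Ismail, 2009). Nikolov (2015) achieves additive loss $k+o(k)$ by rounding a convex program, and some linear loss is unavoidable for general matrices unless P = NP (Çivril & Magdon-Ismail, 2013). Thus, for our kernels, plain greedy matches the order of the best general algorithm.

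In approximation theory the noiseless rule is called P-greedy (De Marchi et al., 2005), and optimal sets are called Fekete points (Karvonen et al., 2019). That literature bounds the decay of the posterior variance (DeVore et al., 2013; Santin & Haasdonk, 2017). The polynomial analogue, Leja points, is known to maximize the determinant to leading order (Bloom et al., 2011). The closest result in spirit is by Bilyk et al. (2026), who show that greedy points on spheres are optimal to second order for certain pairwise energies. Our objective is not a pairwise energy.

We borrow several tools. The functions $r_t$ below are the Newton basis of Müller & Schaback (2009). Comparing greedy variances with approximation widths through a determinant follows DeVore et al. (2013). Our polynomial estimates on convex bodies are due to Dai & Prymak (2022), who build on work of Dubiner. Section 5 uses an approximate form of the exchange argument for valuated matroids (Dress & Wenzel, 1990). Its main inequality is a kernel analogue of a lemma of Erdős & Turán (1940) on adjacent Lagrange polynomials. The alternating Laplace expansions behind it go back to Gantmacher and Krein (see Fallat & Vishwakarma, 2024).

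### 1.3. Outline

Section 2 proves a comparison inequality for entropies, and Section 3 applies it to greedy selection with any kernel. Section 4 proves the main theorem, followed by the lemmas it uses. Section 5 treats arbitrary point sets, and Section 6 gives lower bounds.

## 2. Entropy and its properties

### 2.1. Posterior variances and witnesses

Let $K$ be a strictly positive definite kernel with reproducing kernel Hilbert space $H$, and write $K_x=K(\cdot,x)$. Fix distinct points $x_1,x_2,\dots$. Let $v_t(x)$ be the variance of the field at $x$ given noisy measurements at $x_1,\dots,x_{t-1}$. Then
$$v_t(x)=\max\Big\{g(x)^2:\ \|g\|^2+\eta^{-1}\sum_{s<t}g(x_s)^2\le1\Big\}.\tag{1}$$
When $\eta=0$, a term multiplied by $\eta^{-1}$ is required to vanish.

Put $\sigma_t^2=v_t(x_t)+\eta$. Let $r_t(x)$ be the posterior covariance of the field at $x$ and $x_t$, given the same measurements, divided by $\sigma_t^2$. Gaussian conditioning gives
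$$f(\{x_1,\dots,x_j\})=\sum_{t\le j}\log\sigma_t^2,\qquad v_t(x)-v_{t+1}(x)=\sigma_t^2r_t(x)^2.\tag{2}$$

**Definition 1.** The *cost* of $g\in H$ as a *witness* for step $t$ is
$$\operatorname{cost}_t(g)=\|g\|^2+\eta^{-1}\Big(\sum_{s<t}g(x_s)^2+(1-g(x_t))^2\Big).$$

Represent measurement $s$ by the vector $(K_{x_s},\sqrt\eta\,e_s)$. The $t$-th Gram–Schmidt residual has length $\sigma_t$ and first component $\sigma_t^2r_t$. Its inner products with the first $t$ vectors determine its second component, and give $\operatorname{cost}_t(r_t)=\sigma_t^{-2}$.

**Proposition 1.** For every finite set $O$, every $\tau>0$ and all $g_1,\dots,g_j\in H$,
$$\log\det\Big(I+\frac{K[O,O]}\tau\Big)\le\sum_{t\le j}\log\frac{\sigma_t^2}\tau+\sum_{y\in O}\log\Big(1+\frac{v_{j+1}(y)}\tau\Big)+\sum_{t\le j}\operatorname{loss}_t,$$
where $\operatorname{loss}_t=\log\big(\tau\operatorname{cost}_t(g_t)+\sum_{y\in O}g_t(y)^2\big)$.

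*Proof.* Let $\Gamma$ be the Gram determinant of the vectors $\mathbf a_t=(K_{x_t},\sqrt\eta\,e_t,0)$ for $t\le j$ and $\mathbf b_y=(K_y,0,\sqrt\tau\,e_y)$ for $y\in O$. Orthogonalizing the $\mathbf a_t$ first and applying Hadamard's inequality gives
$$\Gamma\le\prod_t\sigma_t^2\prod_y(\tau+v_{j+1}(y)).$$

Now orthogonalize the $\mathbf b_y$ first. By choosing the last two components, extend $g_t$ to a vector that is orthogonal to all $\mathbf b_y$ and to $\mathbf a_1,\dots,\mathbf a_{t-1}$, and has inner product 1 with $\mathbf a_t$. Its squared length is $e^{\operatorname{loss}_t}/\tau$. So the residual of $\mathbf a_t$ has squared length at least $\tau e^{-\operatorname{loss}_t}$, and
$$\Gamma\ge\det(K[O,O]+\tau I)\prod_t\tau e^{-\operatorname{loss}_t}.$$
Comparing the two bounds proves the claim. □

### 2.2. The Gaussian RBF space

Let $K(x,y)=e^{-|x-y|^2/2}$. The elements of $H$ are the functions $g(z)=\int e^{i\omega\cdot z}F(\omega)\,d\omega$, real on $\mathbb R^d$, with finite norm
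$$\|g\|^2=(2\pi)^{d/2}\int|F|^2e^{|\omega|^2/2}d\omega.$$
Plancherel's theorem gives
$$\mu_g(y):=\int|g(x+iy)|^2dx=(2\pi)^d\!\int|F|^2e^{-2\omega\cdot y}d\omega,\qquad\|g\|^2=\pi^{-d}\!\int\mu_g(y)e^{-2|y|^2}dy.\tag{3}$$
Conversely, an entire function that is real on $\mathbb R^d$ lies in $H$ whenever the last integral is finite (Bargmann, 1961).

By Cauchy–Schwarz, $|g(x+iy)|\le\|g\|e^{|y|^2}$. For the same reason, deleting the frequencies $|\omega|>W$ changes $g$ on $\mathbb R^d$ by at most $2^{d/4}e^{-W^2/8}\|g\|$.

## 3. Greedy algorithm and a general bound

**Algorithm 1** Greedy$(f,k)$ on a candidate set $E$

> For $t=1,\dots,k$, let $x_t$ maximize $v_t$ over $E\setminus\{x_1,\dots,x_{t-1}\}$, breaking ties arbitrarily.
>
> Return $S=\{x_1,\dots,x_k\}$.

By (2), each step maximizes the marginal gain. We call the $x_t$ *picks*. They satisfy $\sigma_1\ge\dots\ge\sigma_k$. Also $v_t\le\sigma_t^2$ on all of $E$, since $v_t\le\eta$ at earlier picks.

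**Proposition 2.** Let $I=\{p,\dots,q\}$ be a block of steps.

(a) If $v_t(x)\le4\sigma_t^2$ for $t\in I$, then
$$\sum_{t\in I}r_t(x)^2\le4\min\{|I|,\ 1+\log(\sigma_p^2/\sigma_q^2)\}.$$

(b) Suppose that $|O|\le k$, $|I|\le\beta k$, $\tau\operatorname{cost}_t(g_t)\le1$ for $t\in I$, and $\sum_{t\in I}g_t^2\le Y$ on $O$. Then
$$\sum_{t\in I}\operatorname{loss}_t\le k\beta\log(1+Y/\beta).$$

*Proof.* By (2), $r_t(x)^2=\int_{v_{t+1}(x)}^{v_t(x)}\sigma_t^{-2}dv\le4$. The integrand is at most $\min(4/v,\sigma_q^{-2})$, and integrating this over $[0,4\sigma_p^2]$ proves (a).

In (b), Jensen's inequality gives the bound $|I|\log(1+kY/|I|)$, which increases with $|I|$. □

**Proposition 3.** For every kernel and every $k$-set $O\subseteq E$,
$$f(S)\ge f(O)-k\log\big(10+8\log(\sigma_1^2/\sigma_k^2)\big).$$

*Proof.* Apply Propositions 1 and 2 with $j=k$, $\tau=\sigma_k^2\ge\eta$ and $g_t=r_t$. □

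The loss per sensor is unbounded for general kernels. Take the vectors $(1+\epsilon)\rho^te_t$ for $t\le k$, together with the rows of a $k\times k$ Hadamard matrix whose $t$-th column is scaled by $\rho^t$. For small $\rho$, greedy on their Gram matrix takes the first family and loses $k\log k-2k\log(1+\epsilon)$.

## 4. Greedy maximization of entropy

**Theorem 4.** For every convex body $\Omega\subset\mathbb R^d$ there are constants $C,c_*>0$ with the following property. Let $K(x,y)=\exp(-\gamma|x-y|^2)$, and let $\gamma>0$, $\eta\ge0$ and $k\ge1$ be arbitrary. Let $E\subset\Omega$ be a finite set such that every point of $\Omega$ is within $c_*\operatorname{diam}(\Omega)\,k^{-2/d}$ of $E$. Then Greedy$(f,k)$ on $E$ returns $S$ with
$$f(S)\ge f(O)-Ck\qquad\text{for every $k$-set }O\subset\Omega.$$

When $\eta=0$, the proof also applies to $E=\Omega$.

Rescale and translate so that $\gamma=\frac12$ and $\Omega\subseteq[0,A]^d$, where $A=\operatorname{diam}\Omega$. The body contains an axis-parallel cube of side $\alpha A$, with $\alpha$ unaffected by the rescaling. Below, $c$ and $C$ denote positive constants that depend only on $d$ and $\alpha$. Put
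$$N=\lceil(2k)^{1/d}\rceil,\qquad\ell(m)=m\log(1+m/A^2).$$
Then $2k\le N^d\le Ck$, and $\ell(sm)/\ell(m)$ lies between $s$ and $s^2$ for every $s>0$.

When $\ell(N)\ge1$ we use the following parameters, where the constant $C_0\ge2$ is fixed in Lemma 5:
$$L=C_0\ell(N),\quad M=\min(L,N),\quad B=\min(A,\sqrt L),\quad\Lambda=1+\log\frac L{B^2},\quad n=\Big\lceil\frac{80dL}\Lambda\Big\rceil.$$
Roughly, the variances stay above $e^{-2L}$, and on regions of size $B$ the relevant functions are polynomials of degree $n$. These parameters satisfy
$$cM\le n\le CL/\Lambda,\qquad n^2\le CN^2B/A.\tag{4}$$
Indeed, if $B=\sqrt L$, then $\Lambda=1$, $\sqrt L\le A$ and $L\le C_0N^2/A^2$, which give (4). If $B=A$, put $s=N/A^2$. Then $L/B^2=C_0s\log(1+s)\ge1$, so $\Lambda$ is comparable to $\log(1+s)$ and $n$ is comparable to $N$.

*Proof of Theorem 4.* First suppose $\ell(N)<1$, so that $A>N/\sqrt2$. For small $c_*$, the set $E$ contains $2k$ points at mutual distance at least $\alpha/3$. The least eigenvalue of a Gaussian kernel matrix has a positive lower bound depending only on the dimension and the separation (Narcowich & Ward, 1992). Conditioning on fewer than $k$ measurements subtracts a matrix of rank less than $k$, so one of these points keeps variance at least $c$. Hence $\sigma_t^2\ge\max(c,\eta)$ for all $t$. Since $f(O)\le k\log(1+\eta)$, the theorem follows in this case.

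Now let $\ell(N)\ge1$ and $\tau_0=\max(\sigma_k^2,16\eta)$. Let $\Phi\ge0$ be the least number such that
$$\log\det\Big(I+\frac{K[O,O]}\tau\Big)\le\sum_{t\le k}\max\Big(0,\log\frac{\sigma_t^2}\tau\Big)+k\Phi\tag{5}$$
for all $\tau\ge\tau_0$ and all $O\subset\Omega$ with $|O|\le k$. We have $\eta\le\tau_0\le16\sigma_t^2$ for every $t$, so (5) at $\tau_0$ gives
$$f(O)\le f(S)+k(\Phi+\log16).$$
It remains to bound $\Phi$.

Fix $\tau$ and $O$, and call $a_t=\log(\sigma_t^2/\tau)$ the *level* of step $t$. Let $j<k$ be the number of positive levels. Lemma 5 gives $v_t\le4\sigma_t^2$ on $\Omega$ and $\tau\ge e^{-2L}/4$, so $a_1\le3L$. In Proposition 1 the middle sum is then at most $k\log5$, and we must bound $\sum_{t\le j}\operatorname{loss}_t$.

The witnesses $r_t$ satisfy Proposition 2(b) with $Y=4\min(k,1+3L)\le CM^d$. Hence
$$\Phi\le C\log(1+M),$$
and we may assume that $M$ exceeds a large constant.

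By Lemma 9, for $1\le w\le w'$ the number of levels in $[w,w')$ is at most $k$ times
$$C\sqrt{w'/L}+C/N+(1+\Phi)/w.\tag{6}$$
We split the steps into three groups and apply Proposition 2(b) to blocks within each.

*High levels: $a_t\ge LM^{-1/3}$.* Use the bands $[w,2w)$ with $w=2^iLM^{-1/3}\le3L$, $i\ge0$, and put $\delta=\sqrt{w/L}\ge M^{-1/6}$. Since $w\ge M^{2/3}$, (6) allows $\beta=C\delta$.

Take the witnesses of Lemma 7 with $m=\lfloor w/(C_1\Lambda)\rfloor$. By (4), $m$ is comparable to $\delta^2n$ and $\sqrt n\le m\le n$. These witnesses have $\tau\operatorname{cost}_t(g_t)\le e^{w-a_t}\le1$, and we may take $Y=C\delta^{-8d}$. The band contributes at most $Ck\delta\log(1+C\delta^{-8d-1})$. The values of $\delta$ form a geometric progression bounded by $\sqrt3$, so the total is $O(k)$.

*Middle levels: $M^{1/6}\le a_t<LM^{-1/3}$.* Use $r_t$, with $Y=CM^d$. By (6) we may take $\beta=CM^{-1/6}\log M$. The contribution is at most $CkM^{-1/6}\log^2M=O(k)$.

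*Low levels: $0<a_t<M^{1/6}$.* Use $r_t$ again. By Proposition 2(a), the levels below $1+\Phi$ form a block with $\beta=1$ and $Y=4(2+\Phi)$. Split the rest into bands $[w,2w)$ with $w=2^i(1+\Phi)<M^{1/6}$. For such a band, (6) allows $\beta=C2^{-i}$, and Proposition 2(a) allows $Y=8w$. The total is at most $Ck\log(2+\Phi)$.

These bounds hold for all $\tau$ and $O$. Therefore $\Phi\le C\log(2+\Phi)$, and so $\Phi$ is bounded by a constant. □

### 4.1. Lower bounds on the posterior variance

Tile $\mathbb R^d$ by half-open cubes of side $B$. For a tile $Q$ that meets $\Omega$, its *patch* is $\Omega\cap3Q$, where $3Q$ is the closed concentric cube of side $3B$. Shrinking $\Omega$ by the factor $B/A$ toward a point of $\Omega\cap Q$ shows that the patch contains a cube of side $\alpha B$. If $B=A$, every patch equals $\Omega$.

For every $g\in H$ and every patch $D$, there is a polynomial $p$ of degree at most $n$ with
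$$|g-p|\le e^{-10L}\|g\|\quad\text{on }D.\tag{7}$$
To see this, let $a$ be the center of the tile and let $x\in D$. On the circle $|\zeta|=e\sqrt L/B$ we have $|g(a+\zeta(x-a))|\le e^{30dL}\|g\|$. By Cauchy's estimate, the Taylor polynomial at $a$ has error at most $e^{30dL-n\Lambda/2}\|g\|$.

**Lemma 5.** If $C_0$ is large enough and $c_*$ is then small enough, for every $t\le k$
$$e^{-2L}\le\max_\Omega v_t\le4\sigma_t^2.$$

*Proof.* The body contains a grid of $N^d$ points with spacing $h=\alpha A/N$. Let
$$q(z)=e^{-z^2/2}\prod_{i=1}^N\Big(1-\frac{z^2}{(ih)^2}\Big).$$
Put $\rho=|z|/(\alpha A)$. The logarithm of the modulus of the product is at most
$$N\int_0^1\log(1+\rho^2/u^2)\,du=N\Big(\log(1+\rho^2)+2\rho\arctan\frac1\rho\Big)\le7N\log(1+\rho).$$
This is at most $C\ell(N)$ if $|z|\le28N/(\alpha A)$, and at most $|z|^2/4$ otherwise. So (3) gives $\|q\|^2\le2e^{C\ell(N)}$, with $C$ independent of $C_0$.

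For a grid point $a$, the function $\prod_iq(z_i-a_i)$ equals 1 at $a$ and vanishes on the rest of the grid. Choose $C_0$ so that its squared norm is at most $e^{2L}/4$. The kernel matrix $X$ of the grid then has $\operatorname{tr}X^{-1}\le N^de^{2L}/4$.

By Cauchy–Schwarz, the smallest $N^d-k\ge N^d/2$ eigenvalues of $X$ sum to at least $N^de^{-2L}$. Conditioning subtracts a matrix of rank less than $k$, so the posterior trace is at least this sum. This proves the first inequality.

For the second, let $\nu^2=\max_\Omega v_t=v_t(x^*)$, and let $g$ attain (1) at $x^*$. Then $|g|\le\nu$ on $\Omega$ and $|g|\le\sigma_t$ on $E$. By (7), $g$ is within $e^{-9}\nu$ of a polynomial $p$ on the patch of $x^*$.

Markov's inequality on a convex body $D$ of minimal width $b$ states that $|\nabla p|\le4n^2b^{-1}\max_D|p|$ on $D$ (Wilhelmsen, 1974). Hence $|\nabla p|\le Cn^2\nu/B$ on the patch. By (4), some $z\in E$ lies within $Cc_*B/n^2$ of $x^*$. For small $c_*$, this point is in the patch and $|g(z)|\ge\nu/2$. □

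### 4.2. Localized witnesses

We use Theorems 2.1–2.3 of Dai & Prymak (2022), transported by an affine map from John position.

**Proposition 6.** Every convex body $D\subset\mathbb R^d$ carries a metric $\rho$ of diameter at most $C$ with the following properties, where the constants depend only on $d$.

(a) Polynomials $p$ of degree at most $m$ satisfy $|p(x)-p(y)|\le Cm\rho(x,y)\max_D|p|$.

(b) For every $a\in D$ and $m\ge1$, some polynomial $P$ of degree at most $m$ has $P(a)=1$ and $0\le P(x)\le C\exp(-c\sqrt{m\rho(a,x)})$ on $D$.

(c) Doubling the radius of a $\rho$-ball multiplies its volume by at most $4^d$.

By (c), an $h$-separated set has at most $C(1+s)^{2d}$ points in a ball of radius $sh$.

**Lemma 7.** There is a constant $C_1\ge1$ with the following property. For every integer $m\in[\sqrt n,n]$, the steps with $\sigma_t^2>16\eta$ have witnesses $g_t$ such that
$$\operatorname{cost}_t(g_t)\le e^{C_1m\Lambda}\sigma_t^{-2},\qquad\sum_tg_t^2\le C(n/m)^{4d}\ \text{ on }\Omega.$$

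*Proof.* All indices in this proof range over these steps. We multiply $r_t$ by a function peaked at $x_t$, which preserves its zeros, and then control the norm.

*Step 1: the picks are separated.* Let $x_s$ and $x_t$, with $s<t$, lie in a common patch with metric $\rho$. From $\operatorname{cost}_t(r_t)=\sigma_t^{-2}$ we get
$$r_t(x_t)-r_t(x_s)\ge1-2\sqrt\eta/\sigma_t\ge\tfrac12.$$
By Lemma 5, $|r_t|\le2$ on $\Omega$ and $\|r_t\|\le2e^L$. So (7) and Proposition 6(a) give $\rho(x_s,x_t)\ge c/n$. In particular, each tile contains at most $Cn^{2d}$ picks.

*Step 2: peak functions.* For now let $m\ge\sqrt n$ be any integer. Apply Proposition 6(b) at $x_t$, in the patch of its tile, to get $P_t$. This polynomial is bounded by $C$ on a cube of side $\alpha B$.

A univariate polynomial of degree $m$ bounded by 1 on $[-1,1]$ is bounded by $(1+2|\zeta|)^m$ on $\mathbb C$. Applying this in each coordinate, and writing $R=|z-x_t|_\infty$, we get
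$$|P_t(z)|\le\big(\kappa\max(1,R/B)\big)^{dm}$$
for a constant $\kappa\ge1$. With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, define
$$\varphi_t(z)=P_t(z)\prod_{i=1}^d\operatorname{sinc}\Big(\frac{2\kappa(z-x_t)_i}{\sqrt L}\Big)^{3dm}.$$
Then $\varphi_t(x_t)=1$. Since $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$,
$$|\varphi_t(x+iy)|\le\exp\big(Cm\Lambda+Cm|y|/\sqrt L\big).\tag{8}$$

On the patch of $x_t$ we have $|\varphi_t|\le P_t$. If $x\in\Omega$ lies outside that patch, then $B=\sqrt L$ and $R\ge B$, so $|\varphi_t(x)|\le(B/2R)^{2dm}$. In particular $|\varphi_t|\le C$ on $\Omega$.

We claim that for all $x\in\Omega$ and all $t$,
$$\sum_s|\varphi_s(x)|\le C(1+n/m)^{2d},\qquad\sum_s|\varphi_t(x_s)|\le C(1+n/m)^{2d}.\tag{9}$$
In either sum, the terms where a function is evaluated outside its patch total at most
$$\sum_{i\ge1}Ci^{d-1}n^{2d}(2i)^{-2dm}\le Cn^{2d}2^{-m}\le C.$$
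The remaining terms involve $O(1)$ patches. In each, at most $C(1+in/m)^{2d}$ picks lie within $\rho$-distance $i/m$ of a given point. Summing these counts against $Ce^{-c\sqrt{i-1}}$ proves (9).

*Step 3: interpolation at the picks.* Take $m=C_2n$ in Step 2, for an integer constant $C_2$. By Step 1, the off-diagonal entries in any row or column of $(|\varphi_t(x_s)|)$ sum to at most
$$C\sum_{i\ge1}i^{2d}e^{-c\sqrt{C_2i}}+Cn^{2d}2^{-C_2n}.$$
This is at most $\frac12$ when $C_2$ is large.

For this choice put $u_t=\varphi_tK_{x_t}$ and $U_{ts}=u_t(x_s)$. The absolute row and column sums of $U^{-1}$ are at most 2. By (9), $\sum_t|u_t|\le C$ on $\Omega$. By (3), (4) and (8), $\|u_t\|\le e^{CL}$.

*Step 4: the witnesses.* Return to the given $m$ and its functions $\varphi_t$. Obtain $\tilde r_t$ from $r_t$ by deleting all frequencies above $W=C_3\sqrt L$. Define
$$Z_{ts}=(r_t-\tilde r_t)(x_s)\,\varphi_t(x_s),\qquad h_t=\sum_s(ZU^{-1})_{ts}\,u_s,\qquad g_t=\tilde r_t\varphi_t+h_t.$$
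Then $g_t(x_s)=r_t(x_s)\varphi_t(x_s)$ for all $s$. So the $\eta^{-1}$ term in $\operatorname{cost}_t(g_t)$ is at most $C\sigma_t^{-2}$.

By Section 2.2 and (9), the absolute row and column sums of $Z$ are at most $Cn^{2d}e^{L-W^2/8}$. For a large constant $C_3$ we therefore have $\|h_t\|\le1$, and on $\Omega$ we have $\sum_t|h_t|\le1$ and $|\tilde r_t|\le3$. Now (9) gives $\sum_t|g_t|\le C(n/m)^{2d}$ on $\Omega$, which implies the second claim.

It remains to bound $\|\tilde r_t\varphi_t\|$. Let $b=Cm/\sqrt L$ be the coefficient of $|y|$ in (8). For $|\omega|\le W$, the substitution $y=u-\omega/2$ gives
$$\int e^{-2\omega\cdot y+2b|y|-2|y|^2}dy\le Ce^{|\omega|^2/2+bW+b^2}\le e^{|\omega|^2/2+Cm}.$$
By (3) and (8), $\|\tilde r_t\varphi_t\|\le e^{Cm\Lambda}\|r_t\|\le e^{Cm\Lambda}/\sigma_t$. Finally, $16\eta<\sigma_t^2\le1+\eta$ implies $\sigma_t\le2$, so $\|h_t\|\le2/\sigma_t$. □

### 4.3. The number of picks in a band of levels

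We first show that dividing by a Chebyshev polynomial greatly reduces the norm.

**Lemma 8.** Let $d=1$ and $\ell(m)\ge32$. There are an orthogonal projection $\Pi$ of rank $m$ and an operator $T$ on $H$, with $\|T\|\le e^{-\ell(m)/8}$, such that
$$K_\xi=\Pi K_\xi+\psi(\xi)\,TK_\xi\quad\text{and}\quad|\psi(\xi)|\le1\qquad\text{for }\xi\in[0,A].$$

*Proof.* Let $\psi(z)=\cos(m\arccos(z/A))$, and let $\Pi$ project onto the span of the $K_a$ at the zeros $a$ of $\psi$. Let $T$ be the adjoint of the map $g\mapsto(g-\Pi g)/\psi$. The identity follows from the reproducing property. It remains to bound the norm of $h=g/\psi$ when $g$ vanishes at these zeros.

Put $v=\frac14\log(1+m/A^2)$ and $y_0=A\sinh v$. Writing $z=A\cos\zeta$ shows that $|\psi(z)|\ge\beta:=\sinh(mv)$ whenever $|\operatorname{Im}z|\ge y_0$. Thus $\mu_h(y)\le\mu_g(y)/\beta^2$ for $|y|\ge y_0$.

The function $h$ is entire and $|h|\le|g|$ outside a compact set, so $h\in H$. By (3), $\mu_h$ is convex. For $|y|\le y_0$ it follows that
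$$\mu_h(y)\le\beta^{-2}\max\mu_g(\pm y_0)\le\beta^{-2}\sqrt{2\pi}\,e^{2y_0^2}\|g\|^2.$$
Integrating gives $\|h\|^2\le\beta^{-2}(1+e^{2y_0^2})\|g\|^2$. Now $mv=\ell(m)/4$, and
$$y_0^2\le A^2v^2e^{2v}\le A^2v(e^{4v}-1)/4=\ell(m)/16.$$
Hence $\|T\|\le\sqrt2\,e^{\ell(m)/16}/\sinh(\ell(m)/4)\le e^{-\ell(m)/8}$. □

**Lemma 9.** For $\tau\ge\tau_0$ and $1\le w\le w'$, the number of levels $a_t$ in $[w,w')$ is at most $k$ times the quantity (6).

*Proof.* We may assume $w'\le L$. Let $J(w)$ be the number of levels that are at least $w$. We first approximate all the picks by a subspace of dimension slightly above $J(w')$.

Choose $m=\lceil CN\sqrt{w'/L}\rceil$ and $N'=\lceil CN\rceil$ so that $\ell(m)\ge32w'$ and $\ell(N')\ge32dL$. Write $x=(\xi,x')$, so that $K_x=K_\xi\otimes K_{x'}$. Lemma 8 gives
$$K_x=\Pi K_\xi\otimes K_{x'}+\psi(\xi)(T\otimes I)K_x,\qquad\|T\|\le e^{-4w'}.$$
Applied with $N'$ in each of the other coordinates, it also gives a subspace $V'$ of dimension $N'^{\,d-1}$ such that every $K_{x'}$ is within $(d-1)e^{-4dL}\le\sqrt\tau/2$ of $V'$.

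Let $V$ be the span of $K_{x_1},\dots,K_{x_{J(w')}}$. For every pick $x$, the greedy rule shows that $K_x$ is within $e^{w'/2}\sqrt\tau$ of $V$. Therefore $K_x$ is within $\sqrt\tau$ of $(T\otimes I)V+\operatorname{range}(\Pi)\otimes V'$. This subspace has dimension
$$\Delta\le J(w')+Ck\big(\sqrt{w'/L}+1/N\big).$$

If $J(w)\le\Delta$, we are done. Otherwise let $\lambda_i$ be the eigenvalues of the kernel matrix of the first $J(w)$ picks. The smallest $J(w)-\Delta$ of them sum to at most $k\tau$. Apply (5) to this set with $e^w\tau$ in place of $\tau$. Since $\prod_i(\lambda_i+\eta)=\prod_{t\le J(w)}\sigma_t^2$, we get
$$\sum_i\log\frac{\lambda_i+e^w\tau}{\lambda_i+\eta}\le k\Phi.$$
Each term is nonnegative and at least $w-\lambda_i/\tau$. Hence $w(J(w)-\Delta)\le k(1+\Phi)$, which gives the required bound on $J(w)-J(w')$. □

## 5. Extending to arbitrary point sets

In this section $X$ is a positive definite matrix and $f(S)=\log\det X[S,S]$. A *conditional covariance* of $X$ is the covariance of some of its variables given some others.

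**Proposition 10.** Let $\lambda\ge1$. Suppose that for every conditional covariance $\Sigma$ of order at least two, and every $i$ maximizing $\Sigma_{ii}$, some $j\ne i$ has $(\Sigma^{-1})_{jj}\ge(\Sigma^{-1})_{ii}/\lambda$. Then $f(S)\ge f(O)-(k-1)\log\lambda$ for every $k$-set $O$.

*Proof.* Let $S_t$ be the first $t$ picks. We maintain a set $R\subseteq O$ of size $k-t$, disjoint from $S_t$, starting with $R=O$. If the next pick $i$ lies in $R$, we remove it, and $S_t\cup R$ is unchanged.

Otherwise let $\Sigma$ be the covariance of $R\cup\{i\}$ given $S_t$. The greedy rule makes $\Sigma_{ii}$ maximal. Remove the index $j$ supplied by the hypothesis. By Cramer's rule, exchanging $j$ for $i$ multiplies the determinant on $S_t\cup R$ by $(\Sigma^{-1})_{jj}/(\Sigma^{-1})_{ii}\ge1/\lambda$. In the last step $|R|=1$, and the greedy choice loses nothing. □

A matrix is *totally nonnegative* if all its minors are nonnegative. Gaussian RBF kernel matrices of increasing real points have this property (Karlin, 1968).

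**Theorem 11.** For every $k$-set $O$:

(a) If $X$ is totally nonnegative, then $f(S)\ge f(O)-(k-1)\log4$.

(b) If $X^{-1}$ is diagonally dominant, then $f(S)\ge f(O)-(k-1)\log2$.

*Proof.* (a) Condition on a set $G$, and change the sign of each variable that is followed by an odd number of elements of $G$. By Schur's determinant formula, every minor of the resulting covariance is a minor of $X$ divided by $\det X[G,G]$. Sign changes preserve the diagonals of $\Sigma$ and $\Sigma^{-1}$, so we may assume that $\Sigma$ is totally nonnegative.

Let $P_{ij}=\Sigma_{ij}(\Sigma^{-1})_{ij}$. Each row of $P$ sums to 1, and $P-I$ is positive semidefinite (Fiedler, 1961). We claim that
$$\sum_{j\le i-2}P_{ij}\ge0.\tag{10}$$
Assume $i\ge3$ and let $J=\{j:j\ge i-1\}$. The lower triangular Cholesky factor $F$ of $\Sigma$ is totally nonnegative (Cryer, 1973). Put $F_0=F[J,J]$, and $b_j=F[J,j]$ for $j\le i-2$. Then
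$$\Sigma[J,J]=F_0F_0^T+\sum_jb_jb_j^T,\qquad\Sigma^{-1}[J,J]=F_0^{-T}F_0^{-1}.$$
Multiplying these gives
$$\sum_{j\in J}P_{ij}=1+\sum_{j\le i-2}(b_j)_i\,(F_0^{-T}F_0^{-1}b_j)_i.$$

By Cramer's rule, the entries of $F_0^{-1}b_j$ have weak signs $+,-,+,\dots$. The matrix $F_0^{-T}$ has checkerboard signs, so it preserves this pattern. Since $i$ is the second index of $J$ and $b_j\ge0$, the last sum is nonpositive. This proves (10).

Reversing the order of the indices gives $\sum_{j\ge i+2}P_{ij}\ge0$. Therefore, summing over those neighbors of $i$ that exist,
$$P_{ii}-1\le\sum_{j=i\pm1}|P_{ij}|\le\sum_{j=i\pm1}\sqrt{(P_{ii}-1)(P_{jj}-1)}.$$
So some neighbor has $P_{jj}-1\ge(P_{ii}-1)/4$, and hence $P_{jj}\ge P_{ii}/4$. Since $\Sigma_{jj}\le\Sigma_{ii}$, Proposition 10 applies with $\lambda=4$.

(b) Diagonal dominance passes to principal submatrices and Schur complements, so $Q=\Sigma^{-1}$ is diagonally dominant. Put
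$$p=\max_{j\ne i}Q_{jj},\qquad e=Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge0.$$
For $j\ne i$ let $d_j=\Sigma_{ii}+\Sigma_{jj}+2s_j\Sigma_{ij}$, where $s_j=\pm1$ satisfies $s_jQ_{ij}=|Q_{ij}|$.

The number $1/Q_{jj}$ is the least mean squared error of a linear prediction of variable $j$ from the others. Hence $d_j\ge1/p$ and $\Sigma_{ii}\ge\Sigma_{jj}\ge1/p$. Using $\sum_jQ_{ij}\Sigma_{ij}=1$ and $\Sigma_{jj}\le\Sigma_{ii}$, we get
$$\frac{Q_{ii}}p\le\sum_{j\ne i}|Q_{ij}|d_j+2e\Sigma_{ii}\le2.$$
Proposition 10 applies with $\lambda=2$. □

Part (b) covers the Gaussian fields on graphs of Zhu et al. (2003). It also covers noisy measurements of them, because the joint precision matrix of the field and its measurements is diagonally dominant.

## 6. Lower bounds

The first example shows that the order $k$ in Theorem 4 cannot be improved.

**Proposition 12.** There is $c>0$ such that for every even $m\ge8$, some Gaussian RBF kernel on $[0,1]$ has the following property when $\eta=0$. For any nested sets $S\subset S'$ of sizes $m$ and $3m/2$, one of $f(S)$ and $f(S')$ is at least $cm$ below the optimum for its size.

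*Proof.* Use the kernel $e^{-(x-y)^2/2}$ on $[0,rm]$, where $r$ is a large constant. Conditioning each point only on its left neighbor shows that every set has $-f\ge\sum e^{-g^2}$, summed over its gaps $g$.

A set with a large equal spacing $s$ has kernel matrix at least $I/2$. Its left-to-right conditional variances are then at least $1-3e^{-s^2}$, so $-f$ is at most $4e^{-s^2}$ per point. The spacings $s=r$ and $s=2r/3$ are feasible for the two sizes.

Call a gap of $S$ or $S'$ *short* if it is below $0.99$ times the corresponding spacing. If either set has at least $m/100$ short gaps, the claim follows for large $r$.

Suppose that neither does. A gap of $S$ containing $i$ new points has length at least $0.99r(1+i/3)$, less $r$ for each short gap involved. Each new point outside the range of $S$ adds at least $0.99r/3$, with the same correction. The total length is thus at least
$$0.99r(m-1+m/6)-0.02rm>rm,$$
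a contradiction. □

**Proposition 13.** For every $k$, the bound in Theorem 11(a) is best possible.

*Proof.* Let $X[x,y]=w(x)w(y)e^{-\gamma(x-y)^2}$ with positive weights $w$. Expanding $e^{2\gamma xy}$ shows that, as $\gamma\to0$, $\det X[S,S]$ is asymptotic to a factor depending only on $|S|$ and $\gamma$, times the square of
$$\prod_{x\in S}w(x)\prod_{\{x,y\}\subseteq S}|x-y|.$$
In this limit greedy maximizes the score $w(z)\prod_{s<t}|z-x_s|$.

Take $y_0=0$ with weight 1. For $1\le u<k$, take $x_u=b^u$ with weight $(1+\epsilon)b^{-\binom u2}$, and $y_u=2b^u$ with weight $2^{1-u}b^{-\binom u2}$. Let $b\to\infty$. After $x_1,\dots,x_{t-1}$ have been picked, the score divided by $b^{\binom t2}$ tends to $1+\epsilon$ at $x_t$, to 1 at each $y_u$ with $u\le t$, and to 0 elsewhere.

So greedy picks $x_1,\dots,x_{k-1}$ and then some $y_u$. Its product of scores is asymptotic to $(1+\epsilon)^{k-1}\prod_{t\le k}b^{\binom t2}$. For $O=\{y_0,\dots,y_{k-1}\}$, the product is asymptotic to $2^{k-1}\prod_{t\le k}b^{\binom t2}$. Letting $\epsilon\to0$ gives the determinant ratio $4^{k-1}$. □

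## 7. Conclusion and Future Work

The near-optimality of greedy entropy maximization does not require an almost linear objective. For Gaussian RBF kernels on convex domains, greedy stays within a constant number of bits per sensor of the optimum, however strongly the measurements are correlated.

The constant in Theorem 4 is not explicit, and the proof would give a large value. For arbitrary point sets in dimension $d\ge2$ we have only Proposition 3, and we do not know whether a constant loss holds there. The mutual information criterion of Krause et al. (2008), which compares selected with unselected locations, is not covered by these methods.
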